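\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[A restart inequality for controlled RW]{A restart inequality for
controlled random walk with a target site}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random walk, stochastic control}
\subjclass[2020]{Primary: 60G50; Secondary: 93E20}

\begin{abstract}
A simple random walker on $\ZZ^d$ starts at the origin, may pause for fewer
than $m_n$ time units in a row, and wants to be at the origin at time $n$.
Alexander proved that the optimal success probability tends to 1 if $d=1$ and
$m_n \gg (\log n)^{2+\gamma}$ for some $\gamma>0$, and that it has positive
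lower limit if $d=2$ and $m_n \gg n^\ep$ for some $\ep>0$. We deduce both
theorems from one elementary inequality, using no random walk estimate beyond
the probability of being at the origin at a given time. For $d=1$ the proof
needs only $m_n \gg (\log n)^2$.
\end{abstract}

\maketitle

\section{Introduction.}
Let $\{Y_i, i \geq 0\}$ be symmetric simple random walk (SSRW) on $\ZZ^d$,
$d=1$ or $2$, with $Y_0=0$. A controlled walk with time horizon $n$ is given by
\[
  W_0=0, \qquad W_i-W_{i-1}=\Delta_i(Y_i-Y_{i-1}), \quad 1 \leq i \leq n,
\]
where each $\Delta_i \in \{0,1\}$ is a function of $W_0,\dots,W_{i-1}$. The
walker \emph{steps} at time $i$ if $\Delta_i=1$ and \emph{stands still}
otherwise. A choice of these functions is called a \emph{strategy}. Given a
positive integer $m_n$, a strategy is \emph{admissible} if the walker never
stands still at $m_n$ consecutive times. We write $\hP(W_n=0)$ for the maximum
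of $P(W_n=0)$ over the finitely many admissible strategies. The notation
$a_n \gg b_n$ means $a_n/b_n \to \infty$, and $a_n \sim b_n$ means
$a_n/b_n \to 1$.

How large must $m_n$ be for the walker to have a good chance of finishing at 0?
Alexander \cite{Al13}, who introduced the problem, proved two theorems. The
first says that for $d=1$ we have $\hP(W_n=0) \to 1$ provided
$m_n \gg (\log n)^{2+\gamma}$ for some $\gamma>0$. We give a short proof, which
also dispenses with $\gamma$.

\begin{theorem}\label{1d}
Let $d=1$. There is an absolute constant $C \geq 1$ such that
\begin{equation}\label{bound1}
  \hP(W_n=0) \geq \left(1-\frac{C}{\sqrt{m_n}}\right)^{\log_2 n}
  \quad \text{whenever } m_n>C^2.
\end{equation}
In particular, $\hP(W_n=0) \to 1$ if $m_n \gg (\log n)^2$.
\end{theorem}

The second says that for $d=2$ we have $\liminf_n \hP(W_n=0)>0$ provided
$m_n \gg n^\ep$ for some $\ep>0$. Decreasing $\ep$ preserves the hypothesis, so
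nothing is lost by taking $\ep \leq 1$. The same argument gives this theorem
with an explicit constant.

\begin{theorem}\label{2d}
Let $d=2$ and $0<\ep \leq 1$. If $m_n \geq n^\ep$ for all large $n$, then
\[
  \liminf_n \hP(W_n=0) \geq \frac{1}{\lfloor 2/\ep \rfloor!}.
\]
\end{theorem}

The proofs in \cite{Al13} guide the walk through a sequence of shrinking
space-time windows. One must bound the chance of reaching 0 from an arbitrary
point of one window, bound the chance of missing the next window, and choose the
window sizes to balance the two. This uses Hoeffding's inequality, the
reflection principle with a normal approximation for $d=1$, and off-diagonal
transition probability estimates for $d=2$.

Here we never condition on a position of the walker other than 0. Suppose it
leaves 0, moves as slowly as allowed for a fixed time, and then moves at full
speed. It gets back to 0 during the fast phase exactly when the SSRW formed by
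its steps has a zero in a certain \emph{deterministic} interval, and a count of
expected zeros bounds this probability in any dimension. Once back at 0, the
walker faces the original problem with a shorter horizon. This yields the
restart inequality \eqref{restart} below, which replaces the windows and all the
estimates just listed.

\begin{remark}
The idea of moving slowly after a visit to 0, and later hurrying back, is
Alexander's. Bounding a hitting probability by a ratio of expected numbers of
visits, as we do in \eqref{zeros}, is classical; it appears in Section 3 of
\cite{Al13}, for a planar walk started at a point of a window. Gurel-Gurevich,
Peres and Zeitouni \cite{GPZ14} use the slow-fast strategy on geometric time
scales, as we do for $d=1$. They treat a one-dimensional walk whose holding
probability is controlled within $[0,q]$, and show, again by means of windows,
that the optimal success probability is at least of order $n^{-\alpha(q)}$,
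where $\alpha(q) \to 0$ as $q \uparrow 1$. Armstrong and Zeitouni \cite{AZ16}
obtain decay exponents for uniformly elliptic controlled martingales from a
nonlinear parabolic equation. For diffusion analogs see McNamara \cite{Mc85} and
Clark \cite{Cl14}. We use no result from any of these papers.
\end{remark}

\section{Proof of Theorem \ref{1d}}
The following definitions apply in both dimensions. Fix an integer $m \geq 2$.
For each integer $s \geq 0$, let $f(s)$ be the maximum of $P(W_s=0)$ over
strategies with horizon $s$ which never stand still at $m$ consecutive times.
Thus $\hP(W_n=0)=f(n)$ when $m=m_n$. For real $t \geq 1$ let
\[
  F(t)=\min_{0 \leq s<t} f(s), \qquad G(t)=\sum_{0 \leq i<t} P(Y_i=0),
\]
where $s$ and $i$ run over integers. If $s<m$ the walker can stand still
throughout, so $F(m)=1$. We claim that, in either dimension,
\begin{equation}\label{restart}
  F(ma) \geq \left(1-\frac{G(a)}{G(b)}\right)F(b)
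  \quad \text{for all real } 1 \leq a \leq b.
\end{equation}

Assume this for the moment, and let $d=1$. The walk $\{Y_i\}$ can be at 0 only
at even times, and
$P(Y_{2i}=0)=\binom{2i}{i}4^{-i} \sim (\pi i)^{-1/2}$. Hence $G(t)/\sqrt{t}$
lies between two positive constants for all $t \geq 1$. Taking $a=2^k$ and
$b=2^{k-1}m$ in \eqref{restart}, we get an absolute constant $C \geq 1$ with
\[
  F(2^k m) \geq \left(1-\frac{C}{\sqrt{m}}\right)F(2^{k-1}m)
  \quad \text{for all } k \geq 1.
\]
Let $m=m_n>C^2$ and $K=\lfloor \log_2 n \rfloor$. Then $n<2^K m$, so
\[
  f(n) \geq F(2^K m) \geq \left(1-\frac{C}{\sqrt{m}}\right)^K,
\]
which gives \eqref{bound1}.

It remains to prove \eqref{restart}. Let $A$ be the event that $Y_i=0$ for some
integer $i \in [a,b)$. The expected number of such $i$ is $G(b)-G(a)$. By the
strong Markov property at the first of them, their expected number given $A$ is
at most $G(b)$. Thus $G(b)-G(a) \leq P(A)G(b)$, that is,
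\begin{equation}\label{zeros}
  P(A) \geq 1-\frac{G(a)}{G(b)}.
\end{equation}
It is therefore enough to show that $f(s) \geq P(A)F(b)$ for every integer
$0 \leq s<ma$. If $s<b$ this holds by the definition of $F(b)$. If $s \geq b$,
let $\ell=\lfloor b \rfloor$ and use the following strategy.
\begin{enumerate}
\item[(i)] At times $1,\dots,s-\ell$, step only at the multiples of $m$.
\item[(ii)] From time $s-\ell+1$ on, step at every time, until a step lands at 0
or time runs out.
\item[(iii)] If a step in (ii) lands at 0, say at time $\tau$, start afresh with
an optimal strategy for horizon $s-\tau$.
\end{enumerate}
This is admissible, because (iii) begins immediately after a step.

The number of steps in (i) is $j=\lfloor (s-\ell)/m \rfloor$, which is nonrandom
and less than $a$, and (ii) allows up to $\ell$ further steps. So the
probability of reaching (iii) is
\[
  P(Y_i=0 \text{ for some } j<i \leq j+\ell).
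\]
This is at least $P(A)$, since every integer in $[a,b)$ lies in $(j,j+\ell]$. On
reaching (iii) we have $s-\tau<\ell \leq b$, and the later increments of
$\{Y_i\}$ are independent of the past. The conditional probability that $W_s=0$
is then $f(s-\tau) \geq F(b)$. Hence $f(s) \geq P(A)F(b)$. This establishes
\eqref{restart} and completes the proof of Theorem \ref{1d}.

\section{Proof of Theorem \ref{2d}}
For $d=2$ we have
$P(Y_{2i}=0)=\binom{2i}{i}^2 16^{-i} \sim (\pi i)^{-1}$
(see \cite[Section XIV.7]{Fe68}), so $G(t) \sim \pi^{-1}\log t$ as
$t \to \infty$. Let $m=m_n$, which tends to infinity with $n$. For a fixed
integer $k \geq 2$, take $a=m^{(k-1)/2}$ and $b=m^{k/2}$. Then
$G(a)/G(b) \to (k-1)/k$, and \eqref{restart} becomes
\[
  F\big(m^{(k+1)/2}\big) \geq \left(\frac{1}{k}+o(1)\right)F\big(m^{k/2}\big)
  \quad \text{as } n \to \infty.
\]
Apply this for $k=2,\dots,K$, where now $K=\lfloor 2/\ep \rfloor$, starting from
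$F(m)=1$. For large $n$ we have $n \leq m^{1/\ep}<m^{(K+1)/2}$, and therefore
\[
  \hP(W_n=0)=f(n) \geq F\big(m^{(K+1)/2}\big) \geq \frac{1}{K!}+o(1).
\]
This proves Theorem \ref{2d}.

\end{document}
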